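# A Short Proof of Convergence for Delayed State and Input Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavan and Palanthandalam-Madapusi related the convergence of their delayed unknown-input filter to the invariant zeros of the system. In this note we give a short, self-contained proof of their theorem, which concerns square systems with an input matrix of full column rank and a gain that decouples the unknown input. The identity that yields the bias recursion, evaluated on a geometric sequence, also identifies the nonzero poles of the filter with the nonzero invariant zeros. Hence every initial bias decays if and only if all invariant zeros lie inside the unit circle, and vanishes in finite time if and only if there are no nonzero invariant zeros. Examples show that the original assertion, "unbiased if and only if there are no invariant zeros", needs correction. We prove that it holds when unbiasedness is required from step $r+1$ on, where $r$ is the delay, and the system has no uncontrollable mode at the origin.

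## 1. Introduction

Disturbances and faults often enter a model as inputs that cannot be measured. With noise left out, the estimation problem is to recover $x_k$ and $e_k$ from the outputs of

$$x_{k+1}=Ax_k+He_k,\qquad y_k=Cx_k. \tag{1.1}$$

The problem was first studied through system inversion [1], [2], and later through observers [3] and unbiased minimum-variance filters [4], [5]. The filters in [4], [5] need $CH$ to have full column rank. Allowing a delay relaxes this requirement, although the invariant zeros continue to limit what can be reconstructed [6], [7].

Chavan and Palanthandalam-Madapusi [8] proposed a recursive filter with a delay of $r$ steps. Their main result [8, Theorem 2.2] makes two assertions about square systems. The filter is said to be unbiased exactly when there are no invariant zeros, and asymptotically unbiased exactly when all invariant zeros lie inside the unit circle. After deriving the error recursion, they need two further eigenvector calculations to compare its poles with the zeros. For $r=0$, Abooshahab et al. [9] locate the poles by the matrix inversion lemma. More recently, Breukelman et al. [10] obtained similar criteria for a data-driven estimator of minimal systems.

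This note makes two contributions, both for square systems under the hypotheses of [8]. First, we show that no calculation is needed beyond the one that gives the bias recursion. That calculation holds for every noise-free motion of the system, and so in particular for motions of the form $z^k\nu$. The relation between poles and zeros is known, and what we offer is the shorter proof.

Second, we settle the first assertion of [8], which is false as printed because it overlooks zeros at the origin. Theorem 2.1 gives the exact condition for unbiasedness in the sense used in the proof in [8], namely that the error matrix is nilpotent. Theorem 2.2 gives the exact property of the filter that corresponds to the absence of zeros.

The next section contains the filter and all the proofs.

## 2. The Filter with a Delay of $r$ Steps

As in [8], consider

$$x_{k+1}=Ax_k+He_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0, \tag{2.1}$$

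where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, $e_k\in\mathbb R^p$ and $\operatorname{rank}H=p$. The unknown input $e_k$ is arbitrary, the noises $w_k$ and $v_k$ have zero mean, and all means are assumed to exist. We write $\mathcal R(\cdot)$ for the range of a matrix over $\mathbb C$.

Fix $r\ge0$, and let $\hat x_k$ denote the estimate of $x_k$ available at time $k+r$. With this indexing, the filter of [8] is

$$\hat x_{k+1}=A\hat x_k+L_k\,(y_{k+r+1}-CA^{r+1}\hat x_k). \tag{2.2}$$

Its *bias* is $b_k\triangleq\mathbb E[x_k-\hat x_k]$.

**Definition 2.1.** The filter is *unbiased from step $N$* if $b_k=0$ for all $k\ge N$ and every $b_0\in\mathbb R^n$. It is *asymptotically unbiased* if $b_k\to0$ for every $b_0\in\mathbb R^n$.

**Definition 2.2.** A number $z\in\mathbb C$ is an *invariant zero* of (2.1) if the rank of

$$Z(z)\triangleq\begin{bmatrix}zI-A&H\\ C&0\end{bmatrix}$$

is less than the normal rank of $Z$, which is its maximum rank over $\mathbb C$.

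### A. Conditions on the Gain

The hypotheses of [8, Theorem 2.2] are that $l=p$ and that

$$L_kCA^rH=H,\qquad L_kCA^dH=0\quad(0\le d<r). \tag{2.3}$$

We assume them throughout this section. Since $H$ is injective, the first equation makes the square matrix $CA^rH$ invertible. Thus $L_k$ is the constant matrix $L\triangleq H(CA^rH)^{-1}$, which is injective and has the same range as $H$. Define

$$F\triangleq A-LCA^{r+1},\qquad\text{so that}\qquad\mathcal R(F-A)\subseteq\mathcal R(H). \tag{2.4}$$

Call a sequence $\xi_0,\xi_1,\dots$ in $\mathbb C^n$ a *motion* if $\xi_{k+1}-A\xi_k\in\mathcal R(H)$ for all $k$.

**Lemma 2.1.** *Every motion satisfies*

$$\xi_{k+1}=F\xi_k+LC\xi_{k+r+1},\qquad k\ge0. \tag{2.5}$$

**Proof.** Write $\xi_{k+1}=A\xi_k+H\mu_k$. Then $\xi_{k+r+1}=A^{r+1}\xi_k+\sum_{d=0}^{r}A^dH\mu_{k+r-d}$, and (2.3) gives

$$LC\xi_{k+r+1}=LCA^{r+1}\xi_k+H\mu_k=\xi_{k+1}-F\xi_k.\qquad\square$$

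### B. Convergence for Square Systems

**Theorem 2.1.** *Let $l=p$ and let $L_k$ satisfy (2.3). Then the filter (2.2) is*

*i) asymptotically unbiased if and only if every invariant zero satisfies $|z|<1$;*

*ii) unbiased from some step if and only if there is no invariant zero other than, possibly, $z=0$.*

**Proof.** The filter reads $\hat x_{k+1}=F\hat x_k+Ly_{k+r+1}$. Take its mean and subtract it from (2.5) for the motion $\mathbb E[x_k]$. This gives

$$b_k=F^kb_0. \tag{2.6}$$

Next, let $V_z\triangleq\{\nu\in\mathbb C^n:(zI-A)\nu\in\mathcal R(H)\}$. For $\nu\in V_z$, the sequence $\nu,z\nu,z^2\nu,\dots$ is a motion, so (2.5) at $k=0$ gives

$$\boxed{\,(zI-F)\nu=z^{r+1}LC\nu\qquad(\nu\in V_z).\,} \tag{2.7}$$

Since $H$ is injective, $Z(z)$ is singular exactly when $C\nu=0$ for some nonzero $\nu\in V_z$. We now read (2.7) in both directions.

- If $Z(z)$ is singular, the right side vanishes for such a $\nu$, so $z$ is an eigenvalue of $F$.
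- If $F\nu=z\nu$ with $\nu\ne0$ and $z\ne0$, then $\nu\in V_z$ by (2.4), and the left side vanishes. Since $L$ is injective, $C\nu=0$, so $Z(z)$ is singular.

By the first point, $Z(z)$ is singular for only finitely many $z$, so these $z$ are the invariant zeros. Hence the nonzero invariant zeros are exactly the nonzero eigenvalues of $F$. Both statements now follow from (2.6), because $F^k\to0$ exactly when all eigenvalues lie in $|z|<1$, and $F$ is nilpotent exactly when all eigenvalues are zero. $\square$

### C. Systems Without Invariant Zeros

Theorem 2.1 does not distinguish a system with no zeros from one whose only zero is the origin. Lemma 2.1 makes this distinction as well.

**Theorem 2.2.** *Let $l=p$ and let $L_k$ satisfy (2.3). Then (2.1) has no invariant zeros if and only if the filter is unbiased from step $r+1$ and $\operatorname{rank}\,[A\;\;H]=n$.*

**Proof.** By (2.6), unbiasedness from step $r+1$ means $F^{r+1}=0$.

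Suppose there are no invariant zeros. Then $Z(0)$ is invertible, so its first block row has rank $n$, and $\operatorname{rank}\,[A\;\;H]=n$. By (2.4), every sequence $F^k\xi_0$ is a motion, so (2.5) gives $LCF^{r+1}=0$, and thus $CF^{r+1}=0$. If $F^{r+1}\ne0$, the $F$-invariant subspace $\mathcal R(F^{r+1})$ contains an eigenvector $\nu$ of $F$, say with eigenvalue $z$. Then $\nu\in V_z$ and $C\nu=0$, so $z$ is an invariant zero, a contradiction.

Conversely, let $F^{r+1}=0$ and $\operatorname{rank}\,[A\;\;H]=n$, and take any $z$ and any $\nu\in V_z$ with $C\nu=0$. Every vector has the form $A\xi+H\mu$, so the sequence $\xi_{r+1+k}=z^k\nu$, $k\ge0$, extends backwards to a motion $\xi_0,\xi_1,\dots$. For this motion the last term of (2.5) is always zero, so $\nu=\xi_{r+1}=F^{r+1}\xi_0=0$. Hence $Z(z)$ is invertible for every $z$. $\square$

The rank condition says that there is no uncontrollable mode at the origin. It holds, for instance, if $A$ is invertible or $(A,H)$ is controllable. For all such systems, the filter is unbiased from step $r+1$ if and only if there are no invariant zeros.

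## 3. Examples

The following examples show why the first assertion of [8] has to be made precise. Note first that some quantifier over $b_0$ is necessary: by (2.6), a filter started with $b_0=0$ has zero bias forever, whatever the zeros are.

**Example 3.1.** Let

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H=\begin{bmatrix}1\\0\end{bmatrix}.$$

For $C=[0\;\;1]$ and $r=1$, we have $\det Z(z)=-1$, so there are no invariant zeros. For $C=[1\;\;0]$ and $r=0$, we have $\det Z(z)=-z$, so the origin is an invariant zero. Both systems are minimal. In both cases (2.3) holds with $L=H$, and

$$F=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

The two filters therefore have the same bias sequences. No property of these sequences that makes no reference to $r$ can be equivalent to the absence of zeros. In particular, neither $F=0$ nor the nilpotency of $F$ is equivalent to it. These two conditions are treated as interchangeable in [8].

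**Example 3.2.** Let $A=0_{2\times2}$, $H=[1\;\;0]^{\rm T}$, $C=[1\;\;0]$ and $r=0$. Then $F=0$, so the filter is unbiased from step $1$, and yet $\det Z(z)=-z$. The rank condition in Theorem 2.2 therefore cannot be dropped.

## 4. Relationship with Earlier Proofs

The argument in [8] expands $A^{r+1}$ three times. It does so once for the error recursion, once to show that nonzero eigenvalues are zeros [8, Lemma 2.2], and once for the reverse inclusion [8, Lemma 2.3], which the "only if" direction requires. It also uses a rank inequality to show that $CA^dH=0$ for $d<r$, and a cited result for the normal rank. The proof of Theorem 2.1 keeps only the first expansion, without its noise terms. Both inclusions and the normal rank then come from (2.7).

The short proof in [9, Theorem 1] is for $r=0$, under a standing observability assumption, and is phrased in terms of transmission zeros. Its counterpart for general $r$ is the standard determinant calculation leading to

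$$\det(CA^rH)\,\det(zI-F)=(-1)^pz^{(r+1)p}\det Z(z).$$

That route needs the bias recursion too. In addition, it uses the vanishing of the early Markov parameters, an expansion of the resolvent and two Schur complements. It also gives multiplicities, which the theorem does not require and our proof does not track.

The ingredients of our proof are classical. That the state of a system obeys the recursion of its inverse goes back to the inversion literature [1], [2]. The description of zeros by exponential motions is found in [11], and output-zeroing motions are described through the first nonzero Markov parameter in [12].

The closest use of these ideas is in the proof of [10, Theorem 1]. There, the geometric motion attached to a zero is substituted into an inverse system, the inverse is restricted to the weakly unobservable subspace, and the remaining poles of the estimator are treated separately. A finite-time criterion that allows zeros at the origin appears, for minimal systems, in [10, Proposition 1]. Our simplification is to substitute geometric motions whose output is *not* assumed to vanish. Every eigenvector of $F$ generates such a motion, so one equation accounts for all the poles, with no decomposition of the state space.

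## 5. Remarks

The proof of Lemma 2.1 does not use $l=p$. For a non-square system and any fixed gain satisfying (2.3), equation (2.7) therefore still shows that every invariant zero is an eigenvalue of $F$. This recovers [8, Lemma 2.3]. The reverse inclusion uses squareness, through the injectivity of $L$ and the inclusion in (2.4).

For square systems, the input estimate of [8] is $\hat e_k=(CA^rH)^{-1}(y_{k+r+1}-CA^{r+1}\hat x_k)$. It satisfies $H\hat e_k=\hat x_{k+1}-A\hat x_k$, and so $H\,\mathbb E[e_k-\hat e_k]=(F-A)b_k$. Its bias thus decays or vanishes whenever the state bias does.

## 6. Conclusions

For square systems with $\operatorname{rank}H=p$ and a gain satisfying (2.3), the single identity (2.5) yields the following results.

1. The filter is asymptotically unbiased exactly when all invariant zeros lie inside the unit circle.
2. It is unbiased after finitely many steps exactly when there are no nonzero invariant zeros.
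3. If $\operatorname{rank}\,[A\;\;H]=n$, it is unbiased from step $r+1$ exactly when there are no invariant zeros.
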